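\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}

\title{Network-Screened Covariates for Community Detection:\\ Sharp Thresholds under Mis-specification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariates can reveal the communities of nodes with few connections, but some nodes carry misleading covariates. For multiscale degree-corrected blockmodels, Hu and Wang gave conditions, with unspecified constants, for recovering every node that is either densely connected or correctly specified. We determine the sharp thresholds for this problem. One polynomial-time method is simultaneously optimal in the degrees, in the separation of sub-Gaussian covariates and in the number of mis-specified nodes. It needs no rank condition and allows $o(n\log n)$ covariates. We then let degrees vary freely within each community, and find the exact trade-off between using the covariates and resisting them. The critical degree for a mis-specified node has an explicit formula, which differs from the usual Chernoff--Hellinger threshold. In particular, recovery can be impossible although the network suffices for all mis-specified nodes and the covariates suffice for all the others.
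\end{abstract}

\section{Introduction}

A network records which pairs among $n$ subjects are linked, and community detection looks for groups of subjects with a common pattern of links. A node of bounded degree has too few links to be classified reliably. Its covariates can fill the gap, provided that they follow the distribution typical of its community.

\citet{HW} studied this situation in a degree-corrected stochastic blockmodel with two kinds of communities. Let $d_i$ be the degree of node $i$.

\begin{definition}[\citealp{HW}]\label{def:comm}
Fix $c_d>c_s>0$. A community is \emph{dense} if all its members have $E(d_i)\ge c_d\log n$, and \emph{sparse} if all its members have $E(d_i)\le c_s\log n$.
\end{definition}

An unknown set of nodes is mis-specified, meaning that their covariates are arbitrary. A node is \emph{good} if it lies in a dense community or is correctly specified. The main result of \citet[Theorem 3]{HW} states that a spectral method labels all good nodes correctly. It assumes two rank conditions and a fixed number of covariates. It also requires high degrees in the dense communities, small covariate noise and few mis-specified sparse nodes, each by an unspecified constant. The accompanying lower bound concerns a model without mis-specification and matches up to a constant factor.

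Sharp constants are known in simpler models. Without covariates or degree correction, exact recovery is governed by the Chernoff--Hellinger divergence \citep{AS}. Thresholds with covariates were obtained by \citet{SN}, \citet{AFW}, \citet{DFF} and \citet{Asadi}. In these papers the nodes of a community are exchangeable and every covariate follows the model. With degree correction but no covariates, \citet{Gao} found minimax error rates, and \citet{Arts} gave an explicit sufficient condition for exact recovery. Work on robust community detection, such as \citet{LM}, corrupts the edges and bounds the proportion of errors. We know of no sharp threshold for degree-corrected networks with mis-specified covariates.

Such a threshold does not follow by combining these results. An estimator knows neither the expected degree of a node nor whether its covariate can be trusted. A mis-specified node of high expected degree may receive unusually few edges. It then resembles a correctly specified node of lower expected degree from another community, and both nodes must be labelled correctly.

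Our approach, \emph{network screening}, gives the two sources different roles. The network produces for each node a list of the communities that it cannot rule out, and the covariates settle only what the lists leave open. We obtain three results.

\begin{enumerate}
\item In the model of \citet{HW}, Theorem~\ref{thm:main} recovers all good nodes under explicit conditions on the degrees, the covariates and the mis-specification. Corollary~\ref{cor:HW} obtains their conclusion, under weaker assumptions, for a tuning-free version of the method.
\item Theorem~\ref{thm:gen} drops the division into dense and sparse communities and allows covariates too weak to be used alone. Corollary~\ref{cor:const} gives the critical degree of a mis-specified node as a function of the number of such nodes.
\item Theorems~\ref{thm:lower} and~\ref{thm:break} give matching lower bounds.
\end{enumerate}

Several tools are borrowed. Splitting the edges and testing neighbour counts follows \citet{AS}, and the weighted $K$-medians initialization follows \citet{Gao}. The lists use the divergence test of \citet{Hoeffding}, and limiting the influence of untrusted evidence goes back to \citet{Huber}. For the covariates we use the filter of \citet{SIFT} and the $k$-centre objective with outliers of \citet{Charikar}. Clustering with almost as many outliers as the smallest cluster has points was studied by \citet{Jana}. The separation $\sigma(8\log n)^{1/2}$ is the known threshold for uncontaminated Gaussian mixtures \citep{Ndaoud}. Our contribution is the thresholds for the joint problem and their attainment with unknown degree parameters, connection intensities and covariate means.

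\section{Methodology}

\subsection{Notations and background}

We observe an adjacency matrix $A$ and covariates $x_1,\dots,x_n\in\mathbb R^p$. The number $K$ of communities is fixed and known. Node $i$ has label $\ell(i)\in[K]=\{1,\dots,K\}$, and $\cC_k=\{i:\ell(i)=k\}$. The nodes of dense communities, the nodes of sparse communities and the mis-specified nodes form the unknown sets $\cD$, $\cS$ and $\cM$. Nodes outside $\cM$ are called \emph{clean}. The average degree is $\bar d$.

An estimator \emph{recovers} a set if, after one permutation of $[K]$, it agrees with $\ell$ on that set. We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c$ and $C$ denote positive constants that may differ between occurrences. Throughout,
\[
\gamma=(\log n)^{-1/4},\qquad \eta=1/\log\log n .
\]

\subsection{Network screening}

For $z,\lambda\in[0,\infty)^K$ let
\[
H_\eta(z,\lambda)=\sum_{r=1}^K\ \max_{\eta^{1/3}\le w\le\eta^{-1/3}}\{z_r\log w-\lambda_r(w-1)\}.
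\]
Without the restriction on $w$ this is the Poisson divergence $H_0(z,\lambda)=\sum_r\{z_r\log(z_r/\lambda_r)-z_r+\lambda_r\}$. Thus $0\le H_\eta\le H_0$, and $H_\eta$ is $\eta^{-1/3}$-Lipschitz in $\lambda$ for the $\ell_1$ norm.

Screening takes a degree level $\tau\ge0$ and a confidence level $\kappa$, with $\kappa=1$ unless stated otherwise. It has three steps.

\emph{Cells.} Keep each edge independently with probability $\gamma$, obtaining $A^\circ$. Let $\hat\Omega$ be the best rank-$K$ approximation of $A^\circ/\gamma$, with rows $\hat\Omega_i$. Put $w_i=\|\hat\Omega_i\|_1$ and $\hat\pi_i=\hat\Omega_i/w_i$, taking $\hat\pi_i$ uniform if $w_i=0$. Choose $b_1,\dots,b_K$ among the $\hat\pi_i$ to minimize $\sum_iw_i\min_r\|\hat\pi_i-b_r\|_1$. Assigning each node to its nearest centre gives cells $B_1,\dots,B_K$. Let $z_i$ have entries $z_{ir}=\sum_{j\in B_r}A_{ij}$.

\emph{Profiles.} Let $\cH=\{i:d_i\ge\max\{(1-\eta)\tau,\eta\}\log n\}$. Call $i\in\cH$ central if $\|z_j/d_j-z_i/d_i\|_1\le\eta$ for at least $\eta n$ nodes $j\in\cH$. Among the vectors $z_i/d_i$ of central nodes, greedily select a maximal family with pairwise $\ell_1$ distances above $3\eta$. Call it $\hat q_1,\dots,\hat q_{\hat K}$.

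\emph{Lists.} Define
\[
S_{ik}=\min_{u\ge\tau\log n}H_\eta(z_i,u\hat q_k),\qquad
\cL_i=\{k\in[\hat K]:S_{ik}\le\kappa\log n+\eta^{1/2}(d_i+\log n)\}.
\]
Thus $k\in\cL_i$ when some admissible degree makes the counts of node $i$ plausible for community $k$.

\subsection{Clustering on network-screened covariates}\label{sec:denoise}

When the covariate noise has sub-Gaussian scale $\sigma$, we first denoise it with a version of the filter of \citet{SIFT}. Put
\[
\sigma_*^2=\sigma^2(1+p/n),\qquad p_0=\bigl\lceil\{\log n/(1+p/n)\}^{1/2}\bigr\rceil .
\]
If $p\le p_0$, set $y_i=x_i$. Otherwise split the nodes into two halves by fair coins and treat each half as follows.

Start from weights $w_i=1$. Let $(\nu_j,e_j)$ be the eigenpairs of $\Sigma=n^{-1}\sum_iw_ix_ix_i'$, with $\nu_1\ge\nu_2\ge\cdots$. While $\nu_{p_0}>p_0\sigma_*^2$, set
\[
\psi_i=\sum_{j\le p_0}(e_j'x_i)^2/\nu_j,\qquad w_i\leftarrow w_i\Bigl(1-\psi_i\big/\max_{j:w_j>0}\psi_j\Bigr),
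\]
and recompute $\Sigma$. Each round sets a weight to zero, so there are at most $n$ rounds. Let $Q$ project onto the final $e_1,\dots,e_{p_0}$, and put $y_i=Qx_i$ for the nodes of the \emph{other} half.

For noise of bounded norm we skip this step and set $y_i=x_i$.

\begin{algo}\label{alg1}
Clustering on network-screened covariates.

Input: $A$, the vectors $y_i$, $K$, a degree level $\tau$ and a trimming level $\bar\epsilon$.
\begin{enumerate}
\item Compute the lists. Give each node with $\cL_i\ne\emptyset$ a label from its list.
\item Among the $y_i$ of the remaining nodes choose $K-\hat K$ centres. Choose them to minimize the common radius of balls that cover all but at most $\bar\epsilon n$ of these points.
\item Give the centres the unused labels, and assign each remaining node to its nearest centre.
\end{enumerate}
\end{algo}

\subsection{Generalization to arbitrary degrees}

A community may contain both hubs and isolated nodes. The lists then overlap, and the two sources of information have to be added.

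\begin{algo}\label{alg2}
Likelihood classification on network-screened covariates.

Input: $A$, the vectors $y_i$, $K$, $\sigma$ and a degree level $\tau$.
\begin{enumerate}
\item Compute the lists, and let $\cH_k=\{i\in\cH:\|z_i/d_i-\hat q_k\|_1\le3\eta\}$.
\item Among balls centred at some $y_i$ with $i\in\cH_k$, find the smallest that contains more than half of these points. Call its centre $\hat\mu_k$.
\item Label node $i$ by the $k\in\cL_i$ that minimizes $J_{ik}=S_{ik}+\|y_i-\hat\mu_k\|^2/(2\sigma^2)$. If $\cL_i=\emptyset$, label it arbitrarily.
\end{enumerate}
\end{algo}

For fixed $K$ both algorithms run in polynomial time. Each search for centres has at most $n^K$ candidates, and each $S_{ik}$ is a convex minimization in one variable. If $\hat K>K$, the output is arbitrary.

\section{Theoretical guarantee}

\subsection{Degree-corrected stochastic blockmodel with covariates}

The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Omega_{ij}=\theta_i\theta_jP_{\ell(i)\ell(j)}\le1$. Here $\theta_i\ge0$, and $P$ is symmetric and nonnegative. A clean node has $x_i\sim F_{\ell(i)}$, where $F_k$ has mean $\mu_k$. The clean covariates are independent of each other and, jointly, of $(A,(x_i)_{i\in\cM})$. The set $\cM$ is not random. Its covariates are arbitrary and may depend on $A$.

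We say that $F_k$ is $\sigma$-sub-Gaussian if $E\exp\{u'(x-\mu_k)\}\le\exp(\sigma^2\|u\|^2/2)$ for all $u$. All model parameters except $K$ may depend on $n$.

Let $\omega_i=\sum_j\Omega_{ij}$, with average $\bar\omega$. Comparisons of $\omega_i$ with multiples of $\log n$ are only required up to an additive constant, so $\omega_i$ and $E(d_i)$ are interchangeable. Define probability vectors on the nodes by
\[
\bar\pi(j)=\frac{\omega_j}{n\bar\omega},\qquad
\pi_k(j)=\frac{\theta_jP_{k\ell(j)}}{h_k},\qquad h_k=\sum_j\theta_jP_{k\ell(j)},
\]
with $\pi_k=\bar\pi$ if $h_k=0$. Row $i$ of $\Omega$ is then $\omega_i\pi_{\ell(i)}$. Our standing assumption is the following.
\begin{enumerate}
\item[(i)] $|\cC_k|\ge cn$, $\bar\omega\ge c\log n$ and $\max_{i,j}\Omega_{ij}\le C\bar\omega/n$. The limits $q_k(l)=\lim\pi_k(\cC_l)$ and $v_l=\lim\bar\pi(\cC_l)$ exist.
\end{enumerate}
The limits always exist along a subsequence. We call $q_k$ the \emph{profile} and $v_k$ the \emph{volume} of community $k$.

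Community $k$ is \emph{regular} if $q_k(l)=v_lf_k(q_l)$ for all $l$ and some function $f_k\ge0$. Symmetry of $\Omega$ gives $v_kq_k(l)=v_lq_l(k)$, so every community of positive volume is regular. All communities are regular if the entries of $P$ lie in $[c,1]$ and the communities of positive volume have distinct profiles.

For $0<s<1$ let $\rho_{ab}(s)=\sum_lq_a(l)^sq_b(l)^{1-s}$ if $a$ and $b$ are regular. Otherwise let $\rho_{ab}(s)=1$, which amounts to using only the degrees. For $t,u,\Lambda\ge0$ and $0<\beta\le1$, put
\begin{align*}
D_{ab}(s;t,u)&=st+(1-s)u-t^su^{1-s}\rho_{ab}(s),\\
\Psi_{ab}(t,u;\beta,\Lambda)&=\sup_{0<s<1}\frac{D_{ab}(s;t,u)+s(1-s)\Lambda}{s\beta+1-s}.
\end{align*}
The index $\Psi_{ab}$ compares $n^\beta$ nodes of community $a$ and degree $t\log n$ with $n$ nodes of community $b$ and degree $u\log n$. The argument $\Lambda$ measures the separation of their covariates. For $\beta=1$, $\Lambda=0$ and regular $a,b$, it is the Chernoff--Hellinger divergence between $tq_a$ and $uq_b$.

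\subsection{Consistency of clustering on network-screened covariates}

We first take the setting of \citet{HW}.
\begin{enumerate}
\item[(ii)] Every community is dense or sparse in the sense of Definition~\ref{def:comm}.
\end{enumerate}
The good nodes are $\cG=\cD\cup(\cS\setminus\cM)$. Let $I_a=[c_d,\infty)$ for dense $a$ and $I_a=[0,c_s]$ for sparse $a$. Define
\[
\Gamma=\min_{b\text{ dense},\ a\ne b}\ \inf_{t\in I_a,\ u\ge c_d}\Psi_{ab}(t,u;1,0),
\qquad
\Delta=\min_{a\ne b\text{ both sparse}}\|\mu_a-\mu_b\|,
\]
where an empty minimum is infinite.

\begin{proposition}[Exact screening]\label{prop:screen}
Assume (i), (ii) and $\Gamma>\kappa$, where $1\le\kappa\le2$. With probability $1-o(n^{1-\kappa})$, the following holds for every $\tau\ge c_d$ with $\min_{i\in\cD}\omega_i\ge\tau\log n$. The selected profiles correspond one-to-one to the dense communities, $\cL_i=\{\ell(i)\}$ for all $i\in\cD$, and $\cL_i=\emptyset$ for all $i\in\cS$.
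\end{proposition}

\begin{theorem}[Strong consistency of Algorithm~\ref{alg1}]\label{thm:main}
Assume (i), (ii) and the following.
\begin{enumerate}
\item[(iii)] $\Gamma>1$.
\item[(iv)] $|\cM\cap\cS|+cn\le\bar\epsilon n\le|\cC_k\setminus\cM|-cn$ for every sparse $k$.
\item[(v)] One of two conditions holds.
\begin{enumerate}
\item[(a)] $F_k$ is $\sigma$-sub-Gaussian for sparse $k$, $p=o(n\log n)$ and $\Delta\ge(1+c)\sigma(8\log n)^{1/2}$.
\item[(b)] $\max_{i\in\cS\setminus\cM}\|x_i-\mu_{\ell(i)}\|\le r$ with probability tending to one, and $\Delta>8r$. Here $p$ is arbitrary.
\end{enumerate}
\end{enumerate}
Then Algorithm~\ref{alg1} with $\tau=c_d$ recovers $\cG$ with probability tending to one.
\end{theorem}

The constant $c$ may be arbitrarily small. Section~\ref{sec:lower} shows that (iii), (iv) and (v)(a) are each sharp. Nothing is assumed about the covariates of dense nodes, all of which may be mis-specified. Neither $P$ nor the matrix of means needs full rank.

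The next statement is under the assumptions of \citet[Theorem 3]{HW}, with their two rank conditions weakened.

\begin{corollary}[A tuning-free version]\label{cor:HW}
Let $P$ be fixed and $|\cC_k|\ge cn$. Suppose that $\theta_i\ge c\theta_{\max}$ on $\cD$ and $n\theta_i\theta_{\max}\le c_s\log n$ on $\cS=[n]\setminus\cD$. Suppose that the submatrix of $P$ on the dense communities has nonzero, pairwise non-proportional rows. Suppose also that $\|x_i\|\le R$ for all $i$, that $\Delta\ge cR$, and that $\max_{i\in\cS\setminus\cM}\|x_i-\mu_{\ell(i)}\|\le\delta_XR$ with probability $1-O(1/n)$.

Run Algorithm~\ref{alg1} with $y_i=x_i$, $\kappa=2$ and $\tau=(\bar d/\log n)^{1/2}$, choosing the centres in Step 2 to minimize the sum of distances to the nearest centre. There are constants $C_\theta,\delta_0,\epsilon_0>0$ such that it recovers $\cG$ with probability $1-O(1/n)$ whenever
\[
n\theta_{\max}^2\ge C_\theta\log n,\qquad\delta_X\le\delta_0,\qquad|\cM\cap\cS|\le\epsilon_0n .
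\]
\end{corollary}

Their condition that the matrix with rows $\mu_{\ell(i)}'$ has $K$th singular value at least $cn^{1/2}R$ implies $\Delta\ge cR$.

\begin{remark}
The network-adjusted covariates of \citet{HW} are linear in the $x_i$. If $\cM=\cD=[n]$ and every $x_i=0$, they vanish although all nodes are good. That method therefore needs some restriction on the mis-specified dense nodes. Screening needs none, because it does not read the covariates.
\end{remark}

\begin{remark}
At the sharp threshold the input $\tau$ cannot be avoided. Let all entries of $P$ be one, and let two communities have expected degrees $100\log n$ and $\log n$. Add one node of expected degree $10\log n$ with covariate drawn from $F_2$. For $(c_s,c_d)=(1,10)$ it is a mis-specified node of the first community. For $(c_s,c_d)=(10,100)$ it is a clean node of the second. Both models have $\Gamma>1$, and they give the same law to the data.
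\end{remark}

\subsection{Consistency with arbitrary degrees}

We now drop (ii). For constants $0\le c_0\le c_1$, the nodes to be recovered are
\[
\cG(c_0,c_1)=\{i\notin\cM:\omega_i\ge c_0\log n\}\cup\{i\in\cM:\omega_i\ge c_1\log n\}.
\]
Let $\Lambda_{ab}\ge0$ be constants with $\|\mu_a-\mu_b\|^2\ge2\Lambda_{ab}\sigma^2\log n$. Suppose that $|\cM|\le n^\beta$, where $0<\beta\le1$ is a constant. Define
\[
\Gamma_0=\min_{a\ne b}\ \inf_{t,u\ge c_0}\Psi_{ab}(t,u;1,\Lambda_{ab}),\qquad
\Gamma_1=\min_{a\ne b}\ \inf_{t\ge c_1,\ u\ge c_0}\Psi_{ab}(t,u;\beta,0).
\]

\begin{theorem}[Strong consistency of Algorithm~\ref{alg2}]\label{thm:gen}
Assume (i), that every $F_k$ is $\sigma$-sub-Gaussian, and that $p=o(n\log n)$. Assume also that
\begin{equation}\label{eq:major}
|\{i\in\cC_k\setminus\cM:\omega_i\ge\max(c_0,c)\log n\}|\ge|\cC_k\cap\cM|+cn\qquad(k\in[K]).
\end{equation}
If $\min(\Gamma_0,\Gamma_1)>1$, then Algorithm~\ref{alg2} with $\tau=c_0$ recovers $\cG(c_0,c_1)$ with probability tending to one.
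\end{theorem}

The algorithm uses neither $c_1$ nor $\beta$. The choice $c_0=0$ asks for every clean node, including the isolated ones. In that case the threshold is explicit. Let
\[
c^*(\beta)=\max_{a\ne b}\ \inf_{0<s<1}\frac{\beta+(1-s)/s}{1-\rho_{ab}(s)^{1/s}} .
\]

\begin{corollary}[Critical degree of a mis-specified node]\label{cor:const}
Let $c_0=0$. Then $\Gamma_0=\min_{a\ne b}\Lambda_{ab}/4$. Moreover, $\Gamma_1>1$ if $c_1>c^*(\beta)$, and $\Gamma_1<1$ if $c_1<c^*(\beta)$.
\end{corollary}

\begin{remark}
Take two equal communities with distinct edge probabilities $\alpha_1(\log n)/n$ and $\alpha_2(\log n)/n$. Let $\cM=\emptyset$, $c_0=(\alpha_1+\alpha_2)/2$, and $c_1$ large. Theorem~\ref{thm:gen} then applies when $(\alpha_1^{1/2}-\alpha_2^{1/2})^2/2+\Lambda_{12}/4>1$. This is the threshold of \citet{AFW} for $p=o(n\log n)$.
\end{remark}

\subsection{Statistical lower bound on networks with mis-specified covariates}\label{sec:lower}

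In this subsection the entries of $P$ lie in $[c,1]$ and all communities are regular. All covariates are independent of each other and of $A$. Below the threshold, changing $o(n)$ nodes of any such model makes recovery impossible.

\begin{theorem}[Statistical lower bound]\label{thm:lower}
Assume (i). Let $a\ne b$ and $t,u>0$ satisfy $\Psi_{ab}(t,u;\beta,\Lambda)<1$. Choose $U_a\subset\cC_a$ and $U_b\subset\cC_b$ of sizes $\lfloor n^\beta/\log^2n\rfloor$ and $\lfloor n/\log^2n\rfloor$. Reset their degree parameters to $t(\log n)/h_a$ and $u(\log n)/h_b$, respectively. Draw their covariates in one of two ways:
\begin{enumerate}
\item[(a)] from $F_b$ on both sets, with $\Lambda=0$;
\item[(b)] from $N(\mu_a,\sigma^2I)$ on $U_a$ and $N(\mu_b,\sigma^2I)$ on $U_b$, where $\|\mu_a-\mu_b\|^2\le2\Lambda\sigma^2\log n$.
\end{enumerate}
The new model satisfies (i) with the same profiles and volumes. Up to a factor $1+O(\log^{-2}n)$, its expected degrees are $t\log n$ on $U_a$, $u\log n$ on $U_b$, and unchanged elsewhere.

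If the indices in $U=U_a\cup U_b$ are shuffled uniformly, every estimator recovers $U$ with probability $o(1)$. This holds even if it knows everything about the model except the shuffle.
\end{theorem}

\begin{remark}[Connection to the upper bounds]
If $t$ or $u$ is zero, raising the zero coordinates to $\varepsilon$ increases $\Psi_{ab}$ by at most $\varepsilon/\beta$. So the restriction to $t,u>0$ loses nothing, and we obtain the following converses.
\begin{itemize}
\item If $\Gamma<1$, use the symmetry $\Psi_{ab}(t,u;1,0)=\Psi_{ba}(u,t;1,0)$ to make $a$ dense, and apply (a). Only dense nodes become mis-specified, so $U\subset\cG$.
\item If two sparse communities have Gaussian covariates with means at distance at most $(1-c)\sigma(8\log n)^{1/2}$, apply (b) with $\Lambda<4$ and $t=u$ small. Indeed $\Psi_{ab}(t,t;1,\Lambda)\le t+\Lambda/4$.
\item In Theorem~\ref{thm:gen}, start from $\cM=\emptyset$. If $\Gamma_1<1$, apply (a). If $\Gamma_0<1$ and the covariates are Gaussian with $\|\mu_a-\mu_b\|^2=2\Lambda_{ab}\sigma^2\log n$, apply (b).
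\end{itemize}
In each case the other assumptions are preserved. Hence the minimax probability of recovery, over models with the given profiles, tends to zero.
\end{remark}

Condition (iv) asks for fewer mis-specified sparse nodes than there are clean nodes in any sparse community. Equality cannot be allowed.

\begin{theorem}[Limit on mis-specification]\label{thm:break}
Let two sparse communities have identical rows of $P$ and $3m$ nodes in total, and let all other nodes be clean. For every estimator, one can choose the labels and covariate laws of these $3m$ nodes so that it fails to recover $\cG$ with probability at least $1/3$. In this choice $|\cM\cap\cS|=m$, each of the two communities has $m$ clean nodes, and $\Delta$ is as large as desired.
\end{theorem}

We make no claim when an index equals one, and none about optimality of the constant in (v)(b) or for irregular communities.

\section{Numerical illustration}

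Take $K=2$, $q_1=(0.8,0.2)$, $q_2=(0.2,0.8)$ and $\Lambda_{12}>4$. Then $\rho_{12}(s)=0.8\cosh\{(s-1/2)\log4\}$. Evaluating the formula gives $c^*(1)\approx5.50$ and $c^*(1/2)\approx3.88$.

Suppose that a positive fraction of each community has expected degree $5.2\log n$, and that a small minority of these nodes are mis-specified. The network alone recovers all nodes of this degree: apply Theorem~\ref{thm:gen} to constant covariates with $c_0=c_1=5.2$, and note that $5.2\{1-\rho_{12}(1/2)\}>1$. The covariates alone suffice for all clean nodes. Yet $5.2<c^*(1)$, so no estimator can guarantee both. The obstruction comes from clean nodes of expected degree about $3.5\log n$.

These values are asymptotic. The slack in the lists decays only as $(\log\log n)^{-1/2}$, and we have not studied finite-sample performance.

\appendix
\section*{Supplementary material}

Put $m_i=\omega_i+\log n$. On the events considered, all $o(\cdot)$ and $O(\cdot)$ terms are deterministic and uniform over nodes.

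\section{Analysis of screening}

Let $\tilde q_k=(\pi_k(B_1),\dots,\pi_k(B_K))$, $\lambda_i=E(z_i\mid A^\circ)$ and $T_i=H_0(z_i,\lambda_i)$. The cells need not resemble the communities. Part (a) below shows that they still retain the information we use.

\begin{lemma}\label{lem:cells}
Under (i), the following hold with probability $1-O(n^{-2})$.
\begin{enumerate}
\item[(a)] $\sum_r\tilde q_a(r)^s\tilde q_b(r)^{1-s}\le\rho_{ab}(s)+o(1)$, uniformly for $s$ in compact subsets of $(0,1)$.
\item[(b)] All but $O(\gamma n)$ nodes are \emph{typical}, meaning that $\|z_i-\omega_i\tilde q_{\ell(i)}\|_1\le\gamma m_i$.
\item[(c)] For all $i$, $d_i+\log n\asymp m_i$ and $\|\lambda_i-\omega_i\tilde q_{\ell(i)}\|_1\le C\eta m_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use \citet[Theorem 5.2]{LR}: if a graph has independent edges with probabilities at most $d/n$, where $d\ge c\log n$, then its adjacency matrix is within $Cd^{1/2}$ of its mean in operator norm with probability at least $1-n^{-2}$. This gives
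\[
\|A^\circ/\gamma-\Omega\|\le C\bar\omega^{1/2}/\gamma+1\le C\gamma\bar\omega .
\]
Since $\Omega$ has rank at most $K$, it follows that $\|\hat\Omega-\Omega\|_F\le C\gamma\bar\omega$. The row errors $\varepsilon_i=\|\hat\Omega_i-\Omega_i\|_1$ therefore sum to at most $C\gamma n\bar\omega$.

We have $|w_i-\omega_i|\le\varepsilon_i$ and $w_i\|\hat\pi_i-\pi_{\ell(i)}\|_1\le2\varepsilon_i$. Taking as centres the data points nearest to the $\pi_k$ shows that the optimal $K$-medians cost is at most $4\sum_i\varepsilon_i$. Let $g(i)$ be the cell of node $i$. The triangle inequality gives
\[
\sum_i\omega_i\|\pi_{\ell(i)}-b_{g(i)}\|_1\le8\sum_i\varepsilon_i\le C\gamma n\bar\omega .
\]
Let $\phi(r)$ minimize $\|\pi_k-b_r\|_1$ over $k$. Then $\|\pi_{\ell(i)}-\pi_{\phi(g(i))}\|_1\le2\|\pi_{\ell(i)}-b_{g(i)}\|_1$. Also, $q_k\ne q_l$ implies $\|\pi_k-\pi_l\|_1\ge c$ for large $n$. Hence
\begin{equation}\label{eq:pure}
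\bar\pi\{i:q_{\ell(i)}\ne q_{\phi(g(i))}\}=o(1).
\end{equation}

On each $\cC_l$, both $\pi_a$ and $\bar\pi$ are multiples of $\theta$. So for regular $a$,
\[
\sum_j|\pi_a(j)-f_a(q_{\ell(j)})\bar\pi(j)|=\sum_l|\pi_a(\cC_l)-f_a(q_l)\bar\pi(\cC_l)|=o(1).
\]
With \eqref{eq:pure}, this gives $\tilde q_a(r)=f_a(q_{\phi(r)})\bar\pi(B_r)+o(1)$. If $b$ is also regular, the sum in (a) equals
\[
\sum_r\bar\pi(B_r)(f_a^sf_b^{1-s})(q_{\phi(r)})+o(1)=\sum_lv_l(f_a^sf_b^{1-s})(q_l)+o(1)=\rho_{ab}(s)+o(1),
\]
where we used \eqref{eq:pure} again. If $a$ or $b$ is irregular, (a) is H\"older's inequality.

(b) Fix a map $g:[n]\to[K]$ and signs $\chi_{ir}$. The variable $\sum_{i\ne j}\chi_{i,g(j)}(A_{ij}-\Omega_{ij})/m_i$ is a sum of independent centred terms, one for each unordered pair. Each is bounded by $2/\log n$, and the total variance is at most $2\sum_i\omega_i/m_i^2\le2n/\log n$. By Bernstein's inequality, the sum exceeds $C\gamma^2n$ with probability at most $\exp(-C^2n/5)$ for large $n$.

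Take $C$ large and sum over the $K^n2^{Kn}$ choices. The diagonal of $\Omega$ adds at most $n/\log n$. Thus $\sum_i\|z_i-\omega_i\tilde q_{\ell(i)}\|_1/m_i\le C\gamma^2n$, which implies (b).

(c) Chernoff bounds give $\omega_i/2-C\log n\le d_i\le2\omega_i+C\log n$ for all $i$. The degree $d_i^\circ$ in $A^\circ$ satisfies $\pr(d_i^\circ\ge x)\le(e\gamma\omega_i/x)^x$. At $x=20\eta m_i$ this is at most $(\gamma/\eta)^{20\eta\log n}=n^{-5+o(1)}$.

Given $A_{ij}^\circ=0$, the mean of $A_{ij}$ is $(1-\gamma)\Omega_{ij}/(1-\gamma\Omega_{ij})$, which is within $\gamma\Omega_{ij}$ of $\Omega_{ij}$. So $\|\lambda_i-\omega_i\tilde q_{\ell(i)}\|_1\le d_i^\circ+\gamma\omega_i+1\le C\eta m_i$.
\end{proof}

Given $A^\circ$, the cells are fixed, and the entries of $z_i$ are independent sums of independent Bernoulli variables. By the Chernoff bound on each side of the mean, each summand of $T_i$ exceeds $x$ with probability at most $2e^{-x}$. With $\vartheta=1-1/\log n$, integration and Markov's inequality give
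\begin{equation}\label{eq:tail}
Ee^{\vartheta T_i}\le(2\log n)^K,\qquad \pr\{T_i>(x+\eta)\log n\}=o(n^{-x})\quad\text{for fixed }x>0 .
\end{equation}

\begin{lemma}\label{lem:scores}
Let $\cK\subset[K]$ satisfy $\rho_{ab}(1/2)<1$ for distinct $a,b\in\cK$. Suppose that each community in $\cK$ has at least $cn$ nodes with $\omega_i\ge\max(\tau,c)\log n$. If $\cK\ne[K]$, suppose also that $\tau\ge c$ and that $\omega_i\le(1-c)\tau\log n$ in the other communities.

On the event of Lemma~\ref{lem:cells}, the selected profiles can be indexed by $\cK$ so that the following hold, uniformly in such $\tau$.
\begin{enumerate}
\item[(a)] For $k\in\cK$, $\|\hat q_k-\tilde q_k\|_1\le2\eta$. A typical node lies in $\cH_k$ if and only if it lies in $\cH\cap\cC_k$. Every typical node with $\omega_i\ge\max(\tau,c)\log n$ lies in $\cH$.
\item[(b)] If $i\in\cC_a$, $a\in\cK$ and $\omega_i\ge\tau\log n$, then $S_{ia}\le T_i+C\eta^{2/3}m_i$. If also $T_i\le(\kappa+\eta)\log n$, then $a\in\cL_i$.
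\item[(c)] For $i\in\cC_a$ and $b\in\cK$ there is $u\ge\tau\log n$ such that, uniformly for $s$ in compact subsets of $(0,1)$,
\[
sT_i+(1-s)S_{ib}\ge D_{ab}(s;\omega_i,u)-o(m_i+u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A typical node has $|d_i-\omega_i|\le\gamma m_i$. Since $\gamma=o(\eta)$, it lies in $\cH$ if $\omega_i\ge\max(\tau,c)\log n$, and outside $\cH$ if $\ell(i)\notin\cK$. On $\cH$ we have $m_i\le Cd_i/\eta$. Hence a typical node of $\cH$ satisfies
\[
\|z_i/d_i-\tilde q_{\ell(i)}\|_1\le2\gamma m_i/d_i=o(\eta).
\]
So every community in $\cK$ has typical central nodes. Fewer than $\eta n$ nodes are atypical, so the vector of every central node is within $\{1+o(1)\}\eta$ of some $\tilde q_k$ with $k\in\cK$. By Lemma~\ref{lem:cells}(a) at $s=1/2$, these $\tilde q_k$ are at distance at least $c$ from each other. A maximal $3\eta$-separated family therefore has exactly one member near each of them. All claims in (a) follow.

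(b) Take $u=\max(\omega_i,\tau\log n)=\omega_i+O(1)$. Then $\|\lambda_i-u\hat q_a\|_1\le C\eta m_i$, and the Lipschitz property of $H_\eta$ gives the bound. The second claim follows from $d_i+\log n\asymp m_i$.

(c) Consider scalars $z,\lambda,\nu\ge0$. Let $w$ be $\nu/\lambda$ clipped to $[\eta^{1/3},\eta^{-1/3}]$, with $0/0=1$. Using $w^{1-s}$ and $w^{-s}$ in the two maxima cancels the terms in $z$:
\[
sH_\eta(z,\lambda)+(1-s)H_\eta(z,\nu)\ge s\lambda+(1-s)\nu-\{s\lambda w^{1-s}+(1-s)\nu w^{-s}\}.
\]
The term in braces equals $\lambda^s\nu^{1-s}$ if no clipping occurs. Otherwise it is at most $\eta^{\min(s,1-s)/3}(\lambda+\nu)$.

Let $u$ attain the minimum in $S_{ib}$. The Lipschitz property gives
\[
T_i\ge H_\eta(z_i,\omega_i\tilde q_a)-o(m_i),\qquad S_{ib}\ge H_\eta(z_i,u\tilde q_b)-o(u).
\]
Sum the scalar inequality over the cells and apply Lemma~\ref{lem:cells}(a).
\end{proof}

\begin{lemma}\label{lem:margin}
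Let $I,J\subset[0,\infty)$ be closed intervals with $\Psi_{ab}(t,u;\beta,\Lambda)>\kappa$ on $I\times J$. Suppose that $\rho_{ab}(1/2)<1$ or that $I$ is bounded. Then there is $\zeta>0$ with the following property. Whenever $t,u\ge0$ are within $\zeta$ of $I$ and $J$ respectively, some $s\in[\zeta,1-\zeta]$ satisfies
\[
D_{ab}(s;t,u)+s(1-s)\Lambda\ge\kappa(s\beta+1-s)+\zeta(1+t+u).
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:half}
2D_{ab}(1/2;t,u)\ge\max\bigl[\{1-\rho_{ab}(1/2)\}(t+u),\ (t^{1/2}-u^{1/2})^2\bigr].
\end{equation}
So $s=1/2$ works when $t+u$ exceeds a large constant $C$. At each point of the compact set $\{(t,u)\in I\times J:t+u\le C+2\}$, some $s$ gives a positive margin, and the margin persists in a neighbourhood of the point. Take a finite subcover.
\end{proof}

\section{Analysis of denoising}

For a clean node put $\xi_i=x_i-\mu_{\ell(i)}$ and $V_i=\|Q\xi_i\|^2/(2\sigma^2)$. Here $Q$ is the projection applied to node $i$, or the identity if $p\le p_0$. The filtering argument below is adapted from \citet{SIFT}.

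\begin{lemma}\label{lem:filter}
Let $p=o(n\log n)$. Suppose that $F_k$ is $\sigma$-sub-Gaussian and $|\cC_k\setminus\cM|\ge cn$. With probability tending to one, all $i\in\cC_k\setminus\cM$ satisfy
\[
T_i+V_i\le(1+\eta)\log n,\qquad \|y_i-\mu_k\|\le\sigma(2V_i)^{1/2}+o\{\sigma(\log n)^{1/2}\},
\]
and all but $o(n)$ of them satisfy $\|y_i-\mu_k\|\le r$, for some $r=o\{\sigma(\log n)^{1/2}\}$.
\end{lemma}

\begin{proof}
We have $p_0\to\infty$, $p_0\le(\log n)^{1/2}+1$ and $p_0\sigma_*^2=o(\sigma^2\log n)$.

Suppose that $p>p_0$, and let $G$ be the clean nodes of $\cC_k$ in one half. With probability tending to one, $|G|\ge cn/3$ and $\sum_G\xi_i\xi_i'\preceq Cn\sigma_*^2I$. The second bound follows from a union bound over $1/4$-nets of two unit spheres, because each bilinear form of the noise matrix in unit vectors is $\sigma$-sub-Gaussian.

In any round with $W=\sum_Gw_i>0$, let $\bar x$ be the weighted mean of $G$. Then
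\begin{equation}\label{eq:filter}
W\bar x\bar x'\preceq n\Sigma,\qquad
\sum_Gw_ix_ix_i'\preceq W\bar x\bar x'+Cn\sigma_*^2I,\qquad
W\|\bar x-\mu_k\|^2\le Cn\sigma_*^2 .
\end{equation}
Put $N=\sum_{j\le p_0}e_je_j'/\nu_j$. The first relation gives $W\bar x'N\bar x\le n$. While the loop runs, $\mathrm{tr}(N)\le\sigma_*^{-2}$. Hence $\sum_Gw_i\psi_i\le(1+C)n$, whereas the same sum over the whole half equals $p_0n$.

So $G$ bears at most a fraction $(1+C)/p_0$ of the weight removed in each round, and it loses $o(n)$ in total. At termination $W\ge cn/4$ and $\nu_{p_0}\le p_0\sigma_*^2$. The first and third relations in \eqref{eq:filter} then give $\|(I-Q)\mu_k\|^2\le Cp_0\sigma_*^2$. This is trivial when $p\le p_0$. Since $y_i-\mu_k=Q\xi_i-(I-Q)\mu_k$, the bound on $\|y_i-\mu_k\|$ follows.

Given the split, $\xi_i$ is independent of $(A,A^\circ,Q)$. For an independent standard normal vector $Z$ and $0<x<1$, we have, conditionally on these,
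\[
Ee^{xV_i}=E\exp(x^{1/2}Z'Q\xi_i/\sigma)\le E\exp(x\|QZ\|^2/2)\le(1-x)^{-p_0/2}.
\]
With \eqref{eq:tail}, this gives $Ee^{\vartheta(T_i+V_i)}\le(2\log n)^K(\log n)^{p_0/2}=n^{o(\eta)}$. Markov's inequality and a union bound prove the first claim. Finally, $x=1/2$ and Jensen's inequality give $EV_i\le p_0$. So with probability tending to one, only $o(n)$ nodes have $V_i>(\log n)^{3/4}$.
\end{proof}

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:screen}]
Let $\cK$ be the set of dense communities. If two of them had $\rho_{ab}(1/2)=1$, then $\rho_{ab}\equiv1$ and $\Psi_{ab}(c_d,c_d;1,0)=0$, contrary to $\Gamma>\kappa$. So Lemma~\ref{lem:scores} applies.

By \eqref{eq:tail}, $\max_iT_i\le(\kappa+\eta)\log n$ with probability $1-o(n^{1-\kappa})$. Lemma~\ref{lem:scores}(b) then puts $\ell(i)$ in $\cL_i$ for every $i\in\cD$.

Suppose that $i\in\cC_a$ and $b\in\cL_i$ with $b\ne a$. Lemma~\ref{lem:scores}(c) gives $u\ge c_d\log n$ with
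\[
D_{ab}(s;\omega_i,u)\le\kappa\log n+o(m_i+u),
\]
uniformly on compact sets of $s$. Since $D_{ab}$ is homogeneous of degree one in $(t,u)$, dividing by $\log n$ contradicts Lemma~\ref{lem:margin} with $I=I_a$ and $J=[c_d,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:screen}, Step 1 recovers $\cD$ and leaves exactly $\cS$, and $K-\hat K$ is the number of sparse communities.

With probability tending to one, there are radii $r$ and $r_1$ with $\Delta>2r_1+6r$ and the following property. Every clean sparse $y_i$ is within $r_1$ of $\mu_{\ell(i)}$, and all but $o(n)$ are within $r$. Under (v)(b), take $r_1=r$. Under (v)(a), Lemma~\ref{lem:filter} gives $r_1=\{1+o(1)\}\sigma(2\log n)^{1/2}$ and $r=o(r_1)$. Call the clean points within $r$ of their mean \emph{core} points.

Balls of radius $2r$ about one core point from each sparse community leave at most $|\cM\cap\cS|+o(n)\le\bar\epsilon n$ points uncovered. So the optimal radius is at most $2r$. Each sparse community has more than $\bar\epsilon n$ core points, so the optimal balls cover one of them. Thus each sparse $\mu_k$ has a centre within $3r$, and these centres are distinct because $\Delta>6r$.

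A clean sparse point is within $r_1+3r$ of its own centre. Its distance to any other centre is at least $\Delta-r_1-3r$, which is larger.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HW}]
All constants below depend only on $K$, $P$, $c$ and $c_s$. It suffices to argue along subsequences on which the limits in (i) exist.

If $C_\theta>c_s$, there is a dense community. Dense nodes have $\omega_i\asymp\bar\omega\asymp n\theta_{\max}^2$, and sparse nodes have $\omega_i\le C\log n$. So (i) holds, and the dense communities have positive volume and are regular.

The numbers $\sum_{j\in\cC_l}\theta_j/(n\theta_{\max})$ lie in $[0,1]$, and are bounded away from zero for dense $l$. By compactness and non-proportionality, $\rho_{ab}(1/2)\le1-c$ for distinct dense $a,b$. By \eqref{eq:half}, we can fix a constant $c_d$ for which $\Gamma>2$.

With probability $1-O(1/n)$ we have $\bar d\asymp n\theta_{\max}^2$. If $C_\theta$ is large, then $c_d\le\tau\le\min_{i\in\cD}\omega_i/\log n$. Proposition~\ref{prop:screen} applies with $\kappa=2$.

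Choosing one clean point from each sparse community gives a sum of distances at most $2(\delta_0+\epsilon_0)Rn$. For small $\epsilon_0$, each sparse community has at least $cn/2$ clean points. Its mean is therefore within $C(\delta_0+\epsilon_0)R$ of an optimal centre. Since $\Delta\ge cR$, the nearest-centre rule recovers $\cS\setminus\cM$ when $\delta_0$ and $\epsilon_0$ are small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Taking $t=u=c_1$ in $\Gamma_1>1$ shows that $\rho_{ab}(1/2)<1$ for all $a\ne b$. So Lemma~\ref{lem:scores} applies with $\cK=[K]$. We work on the events of Lemmas~\ref{lem:cells} and~\ref{lem:filter} and on the event $\max_{i\in\cM}T_i\le(\beta+\eta)\log n$. The last has probability tending to one by \eqref{eq:tail}. By Lemma~\ref{lem:scores}(b), every node of $\cG(c_0,c_1)$ has its true label in its list.

\emph{Mis-specified nodes.} Let $i\in\cC_a\cap\cM$ have $\omega_i\ge c_1\log n$, and suppose that $b\in\cL_i$ with $b\ne a$. Lemma~\ref{lem:scores}(c) gives $u\ge c_0\log n$ with
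\[
D_{ab}(s;\omega_i,u)\le(s\beta+1-s)\log n+o(m_i+u).
\]
Since $\Gamma_1>1$, this contradicts Lemma~\ref{lem:margin}. So $\cL_i=\{a\}$.

\emph{Centres.} Let $r$ be as in Lemma~\ref{lem:filter}. By Lemma~\ref{lem:scores}(a) and \eqref{eq:major}, $\cH_k$ contains at least $|\cC_k\cap\cM|+cn-o(n)$ clean nodes of $\cC_k$ with $\|y_i-\mu_k\|\le r$. It contains at most $|\cC_k\cap\cM|+o(n)$ other nodes. The former are a majority, so the ball in Step 2 has radius at most $2r$ and contains one of them. Hence $\|\hat\mu_k-\mu_k\|\le3r=o\{\sigma(\log n)^{1/2}\}$.

\emph{Clean nodes.} Let $i\in\cC_a\setminus\cM$ have $\omega_i\ge c_0\log n$. By Lemmas~\ref{lem:filter} and~\ref{lem:scores}(b), both $T_i+\|y_i-\hat\mu_a\|^2/(2\sigma^2)$ and $J_{ia}$ are at most $\log n+o(m_i)$. Suppose that $J_{ib}\le J_{ia}$ for some $b\ne a$. We have
\[
s\|y_i-\hat\mu_a\|^2+(1-s)\|y_i-\hat\mu_b\|^2\ge s(1-s)\|\hat\mu_a-\hat\mu_b\|^2\ge2s(1-s)\{\Lambda_{ab}-o(1)\}\sigma^2\log n .
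\]
Divide by $2\sigma^2$ and add the inequality of Lemma~\ref{lem:scores}(c). For some $u\ge c_0\log n$, this gives
\[
D_{ab}(s;\omega_i,u)+s(1-s)\Lambda_{ab}\log n\le\log n+o(m_i+u).
\]
Since $\Gamma_0>1$, this again contradicts Lemma~\ref{lem:margin}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:const}]
Since $D_{ab}\ge0$, the infimum in $\Gamma_0$ is attained at $t=u=0$, where $\Psi_{ab}=\Lambda_{ab}/4$. Next,
\[
\min_{u\ge0}D_{ab}(s;t,u)=ts\{1-\rho_{ab}(s)^{1/s}\},
\]
and the minimum is attained at $u=t\rho_{ab}(s)^{1/s}\in[0,t]$. This gives $\Gamma_1>1$ when $c_1>c^*(\beta)$.

Now let $c_1<t<c^*(\beta)$. For some pair $a\ne b$, the function $D_{ab}(s;t,u)-(s\beta+1-s)$ has a nonpositive minimum over $u\in[0,t]$ for every $s$. It is continuous, concave in $s$ and convex in $u$, and $[0,t]$ is compact. The minimax theorem of \citet{Sion} therefore allows $\sup_s$ and $\min_u$ to be exchanged. So $\Psi_{ab}(t,u;\beta,0)\le1$ for some $u$. By homogeneity, $\Psi_{ab}(c_1,uc_1/t;\beta,0)\le c_1/t<1$.
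\end{proof}

\section{Proofs of the lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The modified model.} Let $W=\sum_j\theta_j$. The bounds on $P$ and (i) give $h_k\asymp W$, $n\bar\omega\asymp W^2$ and $\theta_{\max}\le CW/n$. The new parameters are $O\{(\log n)/W\}=O(W/n)$. So $\sum_U\theta_j=O(W/\log^2n)$ both before and after the change. This proves the claims about degrees, profiles and volumes.

Every edge at a node of $U$ has probability $O\{(\log n)/n\}$. The expected number of neighbours in $\cC_l\setminus U$ is $\{tq_a(l)+o(1)\}\log n$ for a node of $U_a$, and $\{uq_b(l)+o(1)\}\log n$ for a node of $U_b$. The vectors $q_a$ and $q_b$ have the same support.

\emph{An outcome reached from both sides.} For $0\le s\le1$, let $y_l=\{tq_a(l)\}^s\{uq_b(l)\}^{1-s}$ on this support, and $y_l=0$ off it. Put
\[
f(s)=H_0(y,tq_a)+(1-s)^2\Lambda,\qquad g(s)=H_0(y,uq_b)+s^2\Lambda .
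\]
Both functions are continuous and nonnegative, and $f(1)=g(0)=0$. So we can fix $s$ with $f(s)=\beta g(s)$. If $s$ is an endpoint, both values are zero. Otherwise, direct calculation gives
\[
sf(s)+(1-s)g(s)=D_{ab}(s;t,u)+s(1-s)\Lambda ,
\]
so that $g(s)\le\Psi_{ab}(t,u;\beta,\Lambda)$. In either case $f(s)<\beta$ and $g(s)<1$.

Call a node of $U$ a \emph{candidate} if it has exactly $\lfloor y_l\log n\rfloor$ neighbours in $\cC_l\setminus U$ for every $l$. In case (b), require also that $\{x_i-s\mu_a-(1-s)\mu_b\}'(\mu_b-\mu_a)$ is nonnegative if $i\in U_a$ and nonpositive if $i\in U_b$.

A sum of independent Bernoulli variables with means $p_j$ and total mean $\lambda\ge z\max_jp_j$ equals $z$ with probability at least
\[
\frac{(\lambda-z\max_jp_j)^z}{z!}\prod_j(1-p_j).
\]
By Stirling's formula and the Gaussian tail, a node is therefore a candidate with probability at least $n^{-f(s)-o(1)}$ in $U_a$ and $n^{-g(s)-o(1)}$ in $U_b$. These events are independent of each other and of the edges inside $U$. Hence both numbers of candidates tend to infinity in probability.

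A given node of $U$ has a neighbour in $U$ with probability $O(1/\log n)$. So for fixed $N$, with probability tending to one, each of $U_a$ and $U_b$ has $N$ candidates with no neighbour in $U$. Call this event $\mathcal E$.

\emph{Exchanging two candidates.} Take such candidates $i\in U_a$ and $j\in U_b$, and exchange their neighbourhoods and covariates. The likelihood of the graph is proportional to the product of $\Omega_{kl}/(1-\Omega_{kl})$ over its edges. For $k\notin U$, the ratio $\Omega_{jk}/\Omega_{ik}$ depends only on $\ell(k)$. The two nodes have the same counts, so these ratios cancel, and the likelihood changes by a factor $1+O\{(\log^2n)/n\}$.

The likelihood of the covariates is unchanged in case (a). In case (b) it is multiplied by $\exp\{(x_i-x_j)'(\mu_b-\mu_a)/\sigma^2\}\ge1$. For large $n$, the exchange therefore retains at least half of the likelihood.

\emph{The posterior.} Condition on the shuffled data and on any randomness of the estimator. The posterior probability of a shuffle is proportional to the likelihood of the data with that shuffle undone. Each shuffle determines the set $T$ of observed positions occupied by $U_a$. At most two values of $T$ make the estimator successful.

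Fix one such $T$, and consider the shuffles that give $T$ and for which $\mathcal E$ holds. Each yields $N^2$ new shuffles by exchanging two candidates, and each new shuffle has at least half its posterior probability. The new shuffles are all distinct, since the exchanged pair is the symmetric difference between the new set and $T$. The shuffles considered thus have total posterior probability at most $2/N^2$.

The probability of success is at most $4/N^2+o(1)$, and $N$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:break}]
Split the $3m$ nodes into three equal groups. Give the groups covariate laws whose means are far from each other and from all other means. In model $j$, group $j$ is mis-specified and joins the first community, and the other two groups form the clean parts of the two communities. The two rows of $P$ agree, so the data have the same law in all three models.

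An output that recovers $\cG$ in all three models is constant on each group and on each of the other $K-2$ communities. It also gives different labels to any two of these $K+1$ sets, which is impossible with $K$ labels. So the three probabilities of success sum to at most two.
\end{proof}

\end{document}
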